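# Sharp Loss-Independence Guarantees for the Deep Inverse Prior trained with Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a wide two-layer Deep Inverse Prior (DIP) is known to fit the observations for any smooth loss obeying a Kurdyka–Łojasiewicz (KL) inequality. When the forward operator has a kernel, many signals fit, and different losses may select different ones. We determine the size of this effect. Let $k$ be the width, $\gamma$ the step-size, $\mathcal L_0$ the initial loss, $\rho$ the radius of its sublevel set and $\ell$ the length bound given by the KL inequality. For $k\gtrsim\ell\rho$, every loss produces the same explicit reconstruction up to an error of order $\ell\rho^2k^{-3/2}+\gamma\mathcal L_0/k$. Both terms are attained. The width condition is linear in $\ell$ where the known one is quartic, and it marks exactly the end of lazy training.

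**Keywords:** Inverse problems, Deep Image/Inverse Prior, Implicit bias, Overparametrization, Gradient descent

## 1 Introduction

**Problem statement.** A signal $\bar x\in\mathbb R^n$ is observed through $y=\bar y+\varepsilon$, where $\bar y=A\bar x$, $A\in\mathbb R^{m\times n}$ and $\varepsilon$ is noise. The two-layer DIP [1, 4] fixes a unit vector $u\in\mathbb R^d$ and represents the signal as
$$g(u,\theta)=k^{-1/2}V\phi(Wu),\qquad \theta=(V,W)\in\mathbb R^{n\times k}\times\mathbb R^{k\times d}.$$
Given a loss $\mathcal L:\mathbb R^m\to\mathbb R_+$ that vanishes only at $y$, both layers are trained by
$$\theta_{\tau+1}=\theta_\tau-\gamma\nabla_\theta\,\mathcal L(Ag(u,\theta_\tau)).\tag{1}$$
Buskulic, Fadili and Quéau [1] analyze (1) for all smooth KL losses, convex or not. In their results the loss sets the speed of training and the required width. Since all these losses have the same minimizer, one may ask whether they also lead to the same signal. *How much does the reconstruction depend on the loss?*

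**Literature overview.** Let $\psi$ be the desingularizing function of the loss, $\sigma_A$ the smallest singular value of $A$, and $\ell\asymp\psi(\mathcal L_0)/\sigma_A$. Convergence is proved at width $k\gtrsim n\ell^4$ for gradient flow in [2] and for gradient descent in [1]. As in [21], the displacement of the parameters is bounded there by the length of their trajectory. Related work on inertia [3] and early stopping [5] concerns the squared error.

The limit is exactly independent of the loss for linear models and mirror descent [6], and for gradient flow on commuting parametrizations [7]; see also [8]. The two-layer DIP is not commuting when $m\ge2$. Non-commuting models can have conservation laws [9], but these need not determine the limit [10].

For wide networks, linearization [11, 12] removes the dependence on the loss as $k\to\infty$, and corrections of order $1/k$ are studied in [13, 14]. Closest to our question is the last chapter of [15]. A formal expansion there finds that the training algorithm enters the predictions at order $1/k$, through sums along the trajectory. For diagonal linear networks, the effect of the step-size is governed by a sum of squared gradients [16]. We know of no earlier bound on the dependence that is uniform over KL losses, and of no matching lower bound.

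**Contributions.** In Section 3 we define a reconstruction map $\mathcal R$ by an $m$-dimensional convex problem in which the loss does not appear. We prove that the whole trajectory of (1) follows $\mathcal R$, up to an error per coordinate of order
$$\mathcal E=\frac{\ell\rho^2}{k^{3/2}}+\frac{\gamma\mathcal L_0}{k}.\tag{2}$$
Thus the only dependence on the loss at order $1/k$ is due to discretization. The result needs $k\gtrsim m^2+\ell\rho$, and it covers trajectories much longer than the distance $\sqrt k$ over which the Jacobian can change.

In Section 4 we show that (2) is attained, for every sufficiently smooth non-affine activation. Two weighted least-squares losses suffice when $\ell\asymp\rho$, and an explicit non-convex loss handles $\ell\gg\rho$.

## 2 Preliminaries

### 2.1 General Notations

We write $x_\tau=g(u,\theta_\tau)$, $y_\tau=Ax_\tau$ and $\mathcal L_\tau=\mathcal L(y_\tau)$. Parameters carry the Euclidean norm. The pseudo-inverse and condition number of $A$ are $A^+$ and $\kappa(A)$, and $P$ is the orthogonal projector onto $\ker A$. The columns of $U\in\mathbb R^{n\times m}$ form an orthonormal basis of $(\ker A)^\perp$. We set
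$$\xi_\tau=U^\top x_\tau,\qquad \xi^\dagger=U^\top A^+y,\qquad f(\xi)=\mathcal L(AU\xi).$$

Neuron $j$ is described by $w_j=(Wu)_j$ and $a_j=U^\top V_j\in\mathbb R^m$, where $V_j$ is the $j$-th column of $V$. We put $h_j=\phi(w_j)$ and $\lambda_j=\phi'(w_j)^2$. From now on the neuron index is omitted, operations act neuron by neuron, and subscripts denote time.

The average over the $k$ neurons is $\mathbb E_k$. For scalar families, $|z|_p=(\mathbb E_k|z|^p)^{1/p}$. For vector families, $|a|_p=\sup_{\|e\|=1}|\langle a,e\rangle|_p$.

With
$$\delta_\tau=-\gamma k^{-1/2}\nabla f(\xi_\tau),\qquad q_\tau=\sum_{\sigma<\tau}\delta_\sigma,\qquad \pi_\tau=\langle a_\tau,\delta_\tau\rangle,$$
iteration (1) becomes
$$a_{\tau+1}=a_\tau+h_\tau\delta_\tau,\qquad w_{\tau+1}=w_\tau+\phi'(w_\tau)\pi_\tau .\tag{3}$$
Moreover $PV_\tau=PV_0$ and $W_\tau-W_0=(w_\tau-w_0)u^\top$, and
$$\xi_\tau=\sqrt k\,\mathbb E_k[h_\tau a_\tau],\qquad x_\tau=A^+y_\tau+k^{-1/2}PV_0h_\tau.\tag{4}$$

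### 2.2 KL inequality

**Definition 1** ([18]). We write $\mathcal L\in\mathrm{KL}_\psi(r_0)$ if $\psi\in C^0([0,r_0[)\cap C^1(]0,r_0[)$ is strictly increasing, $\psi(0)=0$, and $\psi'(\mathcal L(v))\|\nabla\mathcal L(v)\|\ge1$ whenever $0<\mathcal L(v)<r_0$.

We do not assume that $\psi$ is concave. Under the assumptions below, the gradient curve of $\mathcal L$ issued from $v$ has length at most $\psi(\mathcal L(v))$ and ends at $y$. Hence
$$\|v-y\|\le\psi(\mathcal L(v))\qquad\text{if }\mathcal L(v)<r_0.\tag{5}$$

## 3 Loss-Independent Recovery with Gradient Descent

### 3.1 Main Assumptions

> **A-1.** $A$ has rank $m$.
>
> **A-2.** $\mathcal L\in C^1(\mathbb R^m)$ is non-negative and vanishes exactly at $y$. Its gradient is Lipschitz on bounded sets.
>
> **A-3.** $\mathcal L\in\mathrm{KL}_\psi(r_0)$ for some $r_0>\mathcal L_0$.
>
> **A-4.** $\phi\in C^1(\mathbb R)$, $|\phi'|\le B$ and $\phi'$ is $B$-Lipschitz, for some $B\ge1$.
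>
> **A-5.** $|h_0|_2\ge1/\mu$, $|h_0|_4\le\mu$ and $|a_0|_4\le\mu$, for some $\mu\ge1$.

A-4 is the condition on the activation used in [1]. Boundedness of the iterates is not assumed. Two further numbers describe the initialization:
$$\mu_\infty=|a_0|_\infty+|h_0|_\infty,\qquad \rho_0=\sup_{p\ge0}\sqrt k\,\|\mathbb E_k[\varphi_pa_0]\|,\quad\text{where }\varphi_p=h_0\Big(\frac{\lambda_0}{2B^2}\Big)^p$$
and $p$ runs over the integers. For Gaussian weights we will have $\mu\lesssim1$, $\mu_\infty\lesssim\sqrt{m+\log k}$ and $\rho_0\lesssim\sqrt m$.

### 3.2 Deterministic Results

Let $\Phi_s$ be the flow of the scalar equation $\dot w=\phi'(w)$. For each neuron, and for $q\in\mathbb R^m$, set
$$\eta(s)=\phi(\Phi_s(w_0)),\qquad S(q)=\langle a_0,q\rangle+\tfrac12h_0\|q\|^2 .$$
By Lemma 1 below, the function $H(q)=\mathbb E_k\int_0^{S(q)}\eta(s)\,ds$ is strongly convex on the ball of radius $r_*=1/(4\mu^4B^2)$.

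**Definition 2.** For $v\in\mathbb R^m$, let
$$q(v)=\operatorname*{argmin}_{\|q\|\le r_*}\ H(q)-k^{-1/2}\langle U^\top A^+v,q\rangle,\qquad h(v)=\eta\big(S(q(v))\big).$$
The *loss-free reconstruction* from $v$ is $\mathcal R(v)=A^+v+k^{-1/2}PV_0\,h(v)$.

The map $\mathcal R$ is a nonlinear right inverse of $A$. It involves neither $\mathcal L$ nor $\gamma$. All proofs are given in Appendix A.

**Theorem 1.** *Assume A-1 to A-5. There are $c,C>0$, depending only on $(B,\mu)$, with the following property. Let*
$$\rho\ge\max\Big\{\rho_0,\ \sup_{\mathcal L(v)\le\mathcal L_0}\|A^+v\|\Big\},\qquad \ell\ge\max\Big\{\rho,\ \frac{\psi(\mathcal L_0)}{\sigma_A}\Big\},$$
*and let $L$ be a Lipschitz constant of $\nabla f$ on $\{\|\xi\|\le2\rho\}$. Suppose that*
$$k\ge C\ell\rho,\qquad \gamma L\le c,\qquad \gamma\mathcal L_0\,\mu_\infty^2\le ck .\tag{6}$$
*Then the following holds.*

*(i) The loss decreases to $0$, and $\int_{\mathcal L_\tau}^{\mathcal L_0}\psi'^2\ge c\,\sigma_A^2\gamma\tau$ as long as $\mathcal L_\tau>0$. The parameters converge, with $\|\theta_\tau-\theta_\infty\|\le C\psi(\mathcal L_\tau)/\sigma_A$.*

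*(ii) For all $\tau\in\mathbb N\cup\{\infty\}$, we have $\|\theta_\tau-\theta_0\|\le C(\rho+\ell\rho/\sqrt k)$.*

*(iii) For all $\tau\in\mathbb N\cup\{\infty\}$, with $\mathcal E$ as in (2),*
$$x_\tau-\mathcal R(y_\tau)=k^{-1/2}PV_0\big(h_\tau-h(y_\tau)\big)\qquad\text{and}\qquad|h_\tau-h(y_\tau)|_2\le C\mathcal E .$$

With one more derivative we can identify the leading term of the error. Define
$$T=\tfrac12\sum_{\sigma\ge0}\|q_\infty-q_{\sigma+1}\|^2\delta_\sigma,\qquad Q=\sum_{\sigma\ge0}\delta_\sigma\delta_\sigma^\top .$$
For vectors $Z,T$ and a symmetric matrix $Q$, consider the linear map
$$\Lambda(Z,T,Q)=\lambda_0\Big(\langle a_0,Z+\lambda_0T\rangle-\tfrac12h_0\operatorname{tr}Q-\tfrac12\phi''(w_0)\langle a_0,Qa_0\rangle\Big).$$

**Proposition 2.** *In the setting of Theorem 1, assume that $\phi''$ exists and is $B$-Lipschitz. Then*
$$\big|h_\infty-h(y)-\Lambda\big(q_\infty-q(y),T,Q\big)\big|_1\le C\Big(\frac\rho{\sqrt k}+\frac{\ell\rho}k\Big)\mathcal E .$$

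### 3.3 Discussion and Consequences

The numbers $\rho$ and $\ell$ measure different things. The first says how far the output can go, and the second how long its path can be. They are comparable for a well-conditioned quadratic loss. For a loss with a winding valley, $\ell/\rho$ can be arbitrarily large.

The analysis of [1] confines the parameters to a ball whose radius $R'$ is of order $\ell$. Claim (ii) replaces this radius by $\rho+\ell\rho/\sqrt k$. This is why the width can be linear in $\ell$. Any argument that needs the path length to stay below $\sqrt k$ requires $k\gtrsim\ell^2$.

Expansions of controlled systems in iterated integrals [17] suggest that the path should first be felt through the area it sweeps, at order $\ell\rho/k$. This does happen for the output weights. The hidden layer, which alone determines $Px_\tau$, does not see the area. By Proposition 2, it first sees the path through the cubic moment $T$ and the quadratic variation $Q$.

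The matrix $Q$ is created by discretization. According to [1], passing from gradient flow to gradient descent costs a constant factor in the width. For the selected signal it changes the exponent. On a fixed problem, the dependence on the loss is of order $k^{-3/2}$ for vanishing steps and of order $k^{-1}$ for a fixed step. The first order is recovered when $\gamma\lesssim\ell\rho^2/(\mathcal L_0\sqrt k)$.

### 3.4 Probabilistic Bounds For a Two-Layer DIP Network

> **A-6.** $W_0$ and $V_0$ have independent standard Gaussian entries, and $\phi\not\equiv0$.

In [1] the entries of $V_0$ are bounded. We take them Gaussian because $PV_0$ is then independent of the dynamics (3).

**Corollary 3.** *Assume A-1, A-2, A-4 and A-6. There are $c,C>0$, depending only on $\phi$, with the following property. For $\alpha\in\,]0,1[$, put $n_\alpha=n-m+\log(1/\alpha)$ and*
$$\bar{\mathcal L}=\max\Big\{\mathcal L(v):\|A^+v\|\le C\sqrt{m+\log(1/\alpha)}\Big\}.$$
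*Suppose that $\mathcal L\in\mathrm{KL}_\psi(r_0)$ with $r_0>\bar{\mathcal L}$. Set $\rho=\sup_{\mathcal L(v)\le\bar{\mathcal L}}\|A^+v\|$ and $\ell=2\psi(\bar{\mathcal L})/\sigma_A$, and let $L$ be as in Theorem 1. Assume that*
$$k\ge C(m^2+\ell\rho),\qquad\gamma L\le c,\qquad\gamma\bar{\mathcal L}\,(m+\log k)\le ck .$$
*Then, for each $\tau\in\mathbb N\cup\{\infty\}$, with probability at least $1-3\alpha-C/k$, Theorem 1 applies and*
$$\|x_\tau-\mathcal R(y_\tau)\|\le C\sqrt{n_\alpha}\,\mathcal E,\tag{7}$$
$$\|x_\tau-\bar x\|\le\|\mathcal R(\bar y)-\bar x\|+\Big(1+C\sqrt{\frac{n_\alpha}k}\Big)\frac{\psi(\mathcal L_\tau)+\|\varepsilon\|}{\sigma_A}+C\sqrt{n_\alpha}\,\mathcal E.\tag{8}$$

Here $\sqrt m\lesssim\rho\le\ell$, so up to constants the width condition is weaker than $k\gtrsim n\ell^4$.

Unlike the recovery bound of [1], estimate (8) needs neither convexity of the loss nor restricted injectivity. Its first term is the bias of the initialized network. The vector $\mathcal R(\bar y)-\bar x$ lies in $\ker A$ and need not be small. By (7), changing the loss alters the reconstruction by at most $O(\sqrt{n_\alpha}\,\mathcal E)$.

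## 4 Examples and Lower Bounds

We test the bounds on two pairs of losses that can be analyzed by hand. Fix a scale $R>0$ and a vector $X_*\in\mathbb R^m$, and choose $y$ so that $\xi^\dagger=-RX_*$. A profile $\bar f$ defines a loss through
$$f(\xi)=R^2\bar f(X),\qquad X=(\xi-\xi^\dagger)/R .$$
These losses do not depend on the initialization.

**Example 1 (weighted least squares, $m\ge2$).** Let $N=1$, $X_*=e_1+e_2$, and
$$\bar f^{(1)}(X)=\tfrac12\|X\|^2+\tfrac12X_1^2,\qquad\bar f^{(2)}(X)=\tfrac12\|X\|^2 .$$

**Example 2 (helical valley, $m\ge3$).** Write $X=(z,\zeta)\in\mathbb R^{m-1}\times\mathbb R$ and $\Gamma(\vartheta)=(1-\cos\vartheta,\sin\vartheta,0,\dots,0)$. Let $X_*=10e_m$, and
$$\bar f^{(1)}(X)=\tfrac12\|z-\Gamma(N\zeta)\|^2+\tfrac\beta2\zeta^2,\qquad\bar f^{(2)}(X)=\tfrac\beta4\|X\|^2 .$$
Here $N\ge N_0$ is arbitrary, and $\beta,N_0>0$ are absolute constants fixed in Lemma 4. The first profile is in the spirit of the test function of Fletcher and Powell [19].

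**Theorem 4.** *Assume A-1, A-4 and A-6, with $n>m$. Suppose that $\phi$ is not affine and that $\phi''$ is $B$-Lipschitz. Let $\alpha\in\,]0,1[$. In either example, suppose that*
$$R\ge C,\qquad k\ge CNR^2,\qquad\gamma\le c\min\Big\{\frac1{N^2},\frac k{R^2\log k}\Big\},\tag{9}$$
*and run (1) on both losses from the same initialization. With probability at least $1-\alpha$, Theorem 1 applies to both runs with $\rho\asymp R$, $\ell\asymp NR$ and $\mathcal L_0\asymp R^2$, and*
$$\|x^{(1)}_\infty-x^{(2)}_\infty\|\asymp\sqrt{n-m}\,\Big(\frac{NR^3}{k^{3/2}}+\frac{\gamma R^2}k\Big),\tag{10}$$
$$\|\theta^{(1)}_\infty-\theta_0\|\asymp R+\frac{NR^2}{\sqrt k}.\tag{11}$$
*All constants depend only on $(\phi,m,\kappa(A),\alpha)$.*

The right-hand side of (10) is of order $\sqrt{n-m}\,\mathcal E$. By the triangle inequality, every prediction of $x_\infty$ that ignores the loss errs by this much on one of the two runs. The accuracy of $\mathcal R$ is therefore optimal in order.

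Estimate (11) shows that Theorem 1(ii) is sharp too. In the worst case, the root mean square displacement of a neuron is of order $\rho/\sqrt k+\ell\rho/k$. It tends to zero exactly when $k/(\ell\rho)\to\infty$.

## 5 Conclusion and Future Work

At width $k\gtrsim m^2+\ell\rho$, a two-layer DIP has one implicit prior shared by all KL losses, namely the range of $\mathcal R$. The loss moves the reconstruction away from it by an amount whose worst-case order is (2).

Our lower bounds are for fixed $m$, and we do not claim that the term $m^2$ is necessary. We also leave open the range $k\ll\ell\rho$ with $\ell\rho^2\ll k^{3/2}$, where training need not be lazy although the first term of (2) is small. Finally, the cancellation of the area uses the two-layer structure, and we have not treated deeper networks.

## Appendix A Proofs

In A.1 and A.2, all constants, including those in $O(\cdot)$, depend only on $(B,\mu)$. We use throughout that $s\mapsto\Phi_s(w)$ is $B$-Lipschitz. Consequently $\eta'(s)=\phi'(\Phi_s(w_0))^2$ lies in $[0,B^2]$ and is $2B^3$-Lipschitz. Also $\eta(0)=h_0$ and $\eta'(0)=\lambda_0$. We write
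$$F=\nabla H,\qquad K_\tau=|h_\tau|_2^2\,I+\mathbb E_k[\lambda_\tau a_\tau a_\tau^\top].$$

### A.1 Proof of Theorem 1

The proof rests on three lemmas. They concern the map $\mathcal R$, the recursion (3) under arbitrary increments, and a single descent step.

**Lemma 1.** *For $\|q\|\le r_*$, we have $DF(q)\succeq I/(2\mu^2)$ and $DF(q)=K_0+O(\|q\|)$. For all $v,v'$,*
$$|h(v)-h(v')|_2\le Ck^{-1/2}\|A^+(v-v')\| .$$
*If $\|A^+v\|\le\rho$, $\|\xi_0\|\le\rho$ and $4\mu^2\rho<r_*\sqrt k$, then $F(q(v))=k^{-1/2}U^\top A^+v$ and $\|q(v)\|\le4\mu^2\rho/\sqrt k$.*

*Proof.* On the ball of radius $r_*\le1$,
$$|S(q)-S(q')|_2\le2\mu\|q-q'\|.\tag{12}$$
We have $F(q)=\mathbb E_k[\eta(S(q))(a_0+h_0q)]$, so $F(0)=\xi_0/\sqrt k$ and
$$DF(q)=\mathbb E_k[h_0\eta(S(q))]\,I+\mathbb E_k\big[\eta'(S(q))(a_0+h_0q)(a_0+h_0q)^\top\big].$$
The second matrix is positive semidefinite. The scalar in the first term is at least $\mu^{-2}-2\mu^2B^2r_*=1/(2\mu^2)$. Hölder's inequality with exponents $(2,4,4)$ gives $DF(q)=K_0+O(\|q\|)$.

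Strong convexity makes the minimizer $2\mu^2$-Lipschitz with respect to the linear term. Together with (12), this proves the second claim.

For the last claim, $\|F(0)-k^{-1/2}U^\top A^+v\|\le2\rho/\sqrt k$. Hence $\langle F(q)-k^{-1/2}U^\top A^+v,q\rangle>0$ whenever $4\mu^2\rho/\sqrt k<\|q\|\le r_*$. No such point is the minimizer, which is therefore interior. ∎

**Lemma 2.** *There is $c_1>0$ with the following property. Let (3) be driven by arbitrary vectors $\delta_0,\dots,\delta_{\tau-1}$ such that*
$$\max_{\sigma\le\tau}\|q_\sigma\|\le r,\qquad\sum_{\sigma<\tau}\|\delta_\sigma\|\le\bar\ell,\qquad\sum_{\sigma<\tau}\|\delta_\sigma\|^2\le\omega .$$
*Assume that $\max\{\rho_0/\sqrt k,\omega\}\le r\le\bar\ell$, $\bar\ell r\le c_1$ and $\mu_\infty^2\omega\le c_1$. Put $E=\bar\ell r^2+\omega$. Then:*

*(a) $|a_\tau|_4\le4\mu$, and $|a_\tau-a_0|_4+(\mathbb E_k\|a_\tau-a_0\|^2)^{1/2}\le C(r+\bar\ell r)$;*

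*(b) $|w_\tau-w_0|_2\le Cr$, and $1/(2\mu)\le|h_\tau|_2\le2\mu$;*

*(c) $h_\tau=\eta(s_\tau)$ for a family $s_\tau$ with $|s_\tau-S(q_\tau)|_2\le CE$;*

*(d) $\|\mathbb E_k[h_\tau a_\tau]-F(q_\tau)\|\le CE$.*

Note that $r\le\sqrt{c_1}$ is small, whereas $\bar\ell$ may be large.

*Proof.* The hypotheses hold at every earlier time as well, so each estimate may be used at all times up to $\tau$.

*Step 1: two identities.* Let $\Delta h_\sigma=h_{\sigma+1}-h_\sigma$, so that $|\Delta h_\sigma|\le B^2|\pi_\sigma|$ for each neuron. Summation by parts in (3) gives
$$a_\tau=a_0+h_0q_\tau+\sum_{\sigma<\tau}\Delta h_\sigma\,(q_\tau-q_{\sigma+1}).\tag{13}$$
Also by (3),
$$\sum_{\sigma<\tau}\pi_\sigma=\langle a_0,q_\tau\rangle+\sum_{\sigma<\tau}h_\sigma\langle\delta_\sigma,q_\tau-q_{\sigma+1}\rangle .$$
Insert $2\langle\delta_\sigma,q_\tau-q_{\sigma+1}\rangle=\|q_\tau-q_\sigma\|^2-\|q_\tau-q_{\sigma+1}\|^2-\|\delta_\sigma\|^2$ and sum by parts again:
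$$\sum_{\sigma<\tau}\pi_\sigma=S(q_\tau)+\frac12\sum_{\sigma<\tau}\Delta h_\sigma\|q_\tau-q_{\sigma+1}\|^2-\frac12\sum_{\sigma<\tau}h_\sigma\|\delta_\sigma\|^2.\tag{14}$$

*Step 2: the output layer.* For $p\in\{4,\infty\}$, let $A_p=\max_{\sigma\le\tau}|a_\sigma|_p$. By (13),
$$A_p\le|a_0|_p+r|h_0|_p+2B^2\bar\ell rA_p .$$
For small $c_1$ this yields $A_4\le4\mu$ and $A_\infty\le2\mu_\infty$. In particular,
$$|\pi_\sigma|_4+|\Delta h_\sigma|_4\le C\|\delta_\sigma\|,\qquad|\pi_\sigma|_\infty\le2\mu_\infty\sqrt\omega\le1/(2B).$$
Claim (a) now follows from (13) and Minkowski's inequality.

*Step 3: the hidden layer.* Each Euler step is an exact step of the flow, with a modified duration. Indeed, $w_{\sigma+1}=\Phi_{\tilde\pi_\sigma}(w_\sigma)$ with
$$\tilde\pi_\sigma=\int_0^{\pi_\sigma}\frac{\phi'(w_\sigma)}{\phi'(w_\sigma+t\phi'(w_\sigma))}\,dt,\tag{15}$$
where we set $\tilde\pi_\sigma=\pi_\sigma$ if $\phi'(w_\sigma)=0$. The reciprocal of the integrand differs from $1$ by at most $B|t|\le1/2$. So the integral is well defined, and $|\tilde\pi_\sigma-\pi_\sigma|\le B\pi_\sigma^2$.

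Let $s_\sigma=\sum_{i<\sigma}\tilde\pi_i$. Then $w_\sigma=\Phi_{s_\sigma}(w_0)$ and $h_\sigma=\eta(s_\sigma)$. With $\bar h=\max_{\sigma\le\tau}|h_\sigma|_2$, identity (14) gives
$$|s_\sigma-S(q_\sigma)|_2\le CE+\bar h\omega/2 .$$
Therefore $\bar h\le\mu+B^2(2\mu r+CE+\bar h\omega/2)$, and so $\bar h\le C$. This proves (c). Since $E\le2r$, we also get $|s_\sigma|_2\le Cr$, which proves (b) for small $c_1$.

*Step 4: the output.* The mean value theorem gives, for each neuron,
$$|\Delta h_\sigma-\lambda_0\pi_\sigma|\le2B^2\big(|w_\sigma-w_0|+|w_{\sigma+1}-w_0|\big)|\pi_\sigma| .$$
By (b) and Hölder's inequality,
$$|\Delta h_\sigma-\lambda_0\pi_\sigma|_{4/3}\le Cr\|\delta_\sigma\|.\tag{16}$$
Let $M=\sup_{p\ge0}\max_{\sigma\le\tau}\|\mathbb E_k[\varphi_pa_\sigma]\|$, which is finite. Since $|\varphi_p|_4\le\mu$ and $\varphi_p\lambda_0=2B^2\varphi_{p+1}$, estimate (16) implies
$$|\mathbb E_k[\varphi_p\Delta h_\sigma]|\le(2B^2M+Cr)\|\delta_\sigma\|\qquad\text{for all }p\ge0.\tag{17}$$
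Multiply (13) by $\varphi_p$, average, and take the supremum over $p$ and over time:
$$M\le\rho_0/\sqrt k+\mu^2r+2\bar\ell r\,(2B^2M+Cr).$$
Hence $M\le Cr$. Now use (17) with $p=0$, together with $|h_\tau-h_0|_2\le Cr$, to obtain $|\mathbb E_k[h_\tau\Delta h_\sigma]|\le Cr\|\delta_\sigma\|$.

Finally, by (13),
$$\mathbb E_k[h_\tau a_\tau]-F(q_\tau)=\mathbb E_k\big[(h_\tau-\eta(S(q_\tau)))(a_0+h_0q_\tau)\big]+\sum_{\sigma<\tau}\mathbb E_k[h_\tau\Delta h_\sigma](q_\tau-q_{\sigma+1}).$$
The first term is $O(E)$ by (c), and the second is $O(\bar\ell r^2)$. ∎

Interpolate the parameters linearly between integer times, and let $a(t),w(t),\xi(t)$ be the resulting quantities. As in [1], we apply the KL inequality at intermediate points, which avoids any concavity assumption on $\psi$.

**Lemma 3.** *Let $\rho$ and $L$ be as in Theorem 1, with $\rho\le\sqrt k$ and $\gamma L$ small enough. Suppose that $\mathcal L_\tau\le\mathcal L_0$, $|a_\tau|_4\le4\mu$ and $1/(2\mu)\le|h_\tau|_2\le2\mu$. Put $G=\|\nabla f(\xi_\tau)\|$. Then $\|\delta_\tau\|\le2\gamma L\rho/\sqrt k$, and for $t\in\,]\tau,\tau+1[$,*
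$$\xi'(t)=-\gamma\big(K_\tau\nabla f(\xi_\tau)+O(\gamma L)G\big),\qquad\nabla f(\xi(t))=\nabla f(\xi_\tau)+O(\gamma L)G.\tag{18}$$
*Moreover, for some $c_2>0$,*
$$\mathcal L_\tau-\mathcal L_{\tau+1}\ge c_2\frac k\gamma\|\delta_\tau\|^2,\qquad\psi(\mathcal L_\tau)-\psi(\mathcal L_{\tau+1})\ge c_2\sigma_A\sqrt k\,\|\delta_\tau\|.\tag{19}$$
*If $\mathcal L_\tau>0$, then also $\int_{\mathcal L_{\tau+1}}^{\mathcal L_\tau}\psi'^2\ge c_2\sigma_A^2\gamma$.*

*Proof.* Both $\xi_\tau$ and $\xi^\dagger$ have norm at most $\rho$, and $\nabla f(\xi^\dagger)=0$. Thus $G\le2L\rho$, which gives the bound on $\delta_\tau$. Differentiating (4) and using Hölder's inequality,
$$\xi'(t)=\sqrt k\,\mathbb E_k\big[\phi(w(t))h_\tau\delta_\tau+\phi'(w(t))\phi'(w_\tau)\pi_\tau a(t)\big]=\sqrt k\big(K_\tau\delta_\tau+O(\|\delta_\tau\|^2)\big).$$
This is the first part of (18).

Since $I/(4\mu^2)\preceq K_\tau\preceq CI$, we get $\|\xi(t)-\xi_\tau\|\le C\gamma G\le\rho$. So $\xi(t)$ stays in the ball on which $\nabla f$ is $L$-Lipschitz, and the second part of (18) follows. For small $\gamma L$ we deduce
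$$-\tfrac d{dt}f(\xi(t))\ge\gamma G^2/(8\mu^2),\qquad\|\nabla f(\xi(t))\|\le2G .$$

If $G=0$, then $\mathcal L_\tau=0$ by A-1 and A-3, and there is nothing to prove. Otherwise $f(\xi(t))$ is strictly decreasing, hence positive for $t<\tau+1$. Since $\|\nabla f\|\ge\sigma_A\|\nabla\mathcal L\|$, A-3 gives $\psi'(f(\xi(t)))\ge\sigma_A/(2G)$. Multiply the differential inequality by $1$, $\psi'$ and $\psi'^2$ in turn, and integrate. ∎

*Proof of Theorem 1.* Let $C_1=\max\{16\mu^2,1/c_2\}$ and
$$r=C_1\rho/\sqrt k,\qquad\bar\ell=C_1\ell/\sqrt k,\qquad\omega=C_1\gamma\mathcal L_0/k,\tag{20}$$
so that $E\le C\mathcal E$. Since $\mathcal L_0\le2L\rho^2$ and $\rho\le\sqrt k$, we have $\omega\le2\gamma Lr$. Under (6), the numbers $r$, $\bar\ell r$, $\omega/r$ and $\mu_\infty^2\omega$ are thus as small as we wish. In particular the numerical conditions of Lemmas 1 to 3 hold, and $r\le r_*$.

We prove by induction on $\tau$ that (19) holds for all steps before $\tau$, and that $\|q_\sigma\|\le r/2$ for $\sigma\le\tau$. This is trivial for $\tau=0$.

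Assume it at time $\tau$. Summing (19) shows that Lemma 2 applies at time $\tau$. Its claims (a) and (b) allow us to use Lemma 3, so (19) holds for step $\tau$, and $\|q_{\tau+1}\|\le r/2+\|\delta_\tau\|\le r$. Lemma 2 therefore applies at time $\tau+1$. By Lemma 1, claim (d) and $\|\xi_{\tau+1}\|\le\rho$,
$$\frac{\|q_{\tau+1}\|}{2\mu^2}\le\|F(q_{\tau+1})-F(0)\|\le\frac{2\rho}{\sqrt k}+C\Big(\bar\ell r+\frac\omega r\Big)r\le\frac r{4\mu^2}.$$
This closes the induction.

(i) By (3), $\|\theta_{\tau+1}-\theta_\tau\|\le C\sqrt k\|\delta_\tau\|$. Summing (19) gives convergence of the parameters at the stated rate. Since $\delta_\tau\to0$, the point $\xi_\infty$ is critical for $f$, so $f(\xi_\infty)=0$ by A-3. Summing the last estimate of Lemma 3 gives the rate for the loss.

(ii) This follows from Lemma 2(a) and (b), multiplied by $\sqrt k$.

(iii) The identity follows from (4). By Lemma 1 and Lemma 2(d), $\|F(q_\tau)-F(q(y_\tau))\|\le CE$. Hence
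$$\|q_\tau-q(y_\tau)\|\le CE,\qquad|s_\tau-S(q(y_\tau))|_2\le CE,\tag{21}$$
where the second bound uses (12) and Lemma 2(c). We conclude because $\eta$ is $B^2$-Lipschitz. All the series involved converge absolutely, so these estimates extend to $\tau=\infty$. ∎

### A.2 Proof of Proposition 2

Keep the notation (20), and put $\chi_0=r+\bar\ell r$. Expanding the integrand of (15) gives
$$\tilde\pi_\sigma=\pi_\sigma-\tfrac12\phi''(w_\sigma)\pi_\sigma^2+O(|\pi_\sigma|^3).$$
When $\phi'(w_\sigma)=0$, every duration gives the same point. In that case we define $\tilde\pi_\sigma$ by the first two terms, which leaves Lemma 2 unchanged.

From (16), Lemma 2(a) and (b), and $\|\delta_\sigma\|\le2r$, Hölder's inequality yields
$$|\Delta h_\sigma-\lambda_0\langle a_0,\delta_\sigma\rangle|_1\le C\chi_0\|\delta_\sigma\|,\tag{22}$$
$$\big|\tilde\pi_\sigma-\pi_\sigma+\tfrac12\phi''(w_0)\langle a_0,\delta_\sigma\rangle^2\big|_1\le C\chi_0\|\delta_\sigma\|^2,\qquad|h_\sigma-h_0|_1\le C\chi_0 .$$
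With $Z=q_\infty-q(y)$, estimate (21) gives $|S(q_\infty)-S(q(y))-\langle a_0,Z\rangle|_1\le CrE$. Inserting these four bounds in (14), we find
$$s_\infty-S(q(y))=\langle a_0,Z+\lambda_0T\rangle-\tfrac12h_0\operatorname{tr}Q-\tfrac12\phi''(w_0)\langle a_0,Qa_0\rangle$$
up to an error whose $|\cdot|_1$-norm is $O(\chi_0E)$.

Finally, $h_\infty-h(y)=\eta'(s')\,(s_\infty-S(q(y)))$ for some $s'$ between $s_\infty$ and $S(q(y))$, and $|\eta'(s')-\lambda_0|_2\le Cr$. By (21) and the Cauchy–Schwarz inequality, replacing $\eta'(s')$ by $\lambda_0$ costs $O(rE)$ in $|\cdot|_1$. ∎

### A.3 Proof of Corollary 3

We use two standard facts [20].

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- By Chevet's inequality, a $k\times m$ standard Gaussian matrix has expected $\ell_2\to\ell_4$ norm at most $C(\sqrt m+k^{1/4})$.

The variables $w_0$, $a_0$ and $PV_0$ are independent, and the first two are standard Gaussian. Since $k\ge m^2$, the two facts give $|a_0|_4\le C$ with probability at least $1-e^{-\sqrt k/2}$. Chebyshev's inequality controls $|h_0|_2$ and $|h_0|_4$, and a union bound controls $\mu_\infty$. Thus, with probability at least $1-C/k$, A-5 holds with $\mu$ depending only on $\phi$, and $\mu_\infty^2\le C(m+\log k)$.

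Condition on a value of $w_0$ with $|h_0|_2\le\mu$. Then $|\varphi_p|_2\le2^{-p}\mu$. The sum $\sum_p\sqrt k\|\mathbb E_k[\varphi_pa_0]\|$ is therefore a $2\mu$-Lipschitz function of $a_0$, with mean at most $2\mu\sqrt m$. Outside an event of probability $\alpha$,
$$\|\xi_0\|\le\rho_0\le C\sqrt{m+\log(1/\alpha)}.\tag{23}$$
It follows that $\mathcal L_0\le\bar{\mathcal L}$ and $\rho_0\le\rho$. The set $\{\mathcal L\le\bar{\mathcal L}\}$ contains $0$, so (5) gives $\rho\le\ell$. Hence Theorem 1 applies.

Let $z\in\mathbb R^k$ be any function of $(w_0,a_0)$. Conditionally on $(w_0,a_0)$,
$$k^{-1/2}PV_0z\sim\mathcal N(0,|z|_2^2\,P).\tag{24}$$
Its norm is at most $C\sqrt{n_\alpha}|z|_2$ with probability at least $1-\alpha$. Taking $z=h_\tau-h(y_\tau)$ proves (7).

For (8), take $z=h_\tau-h(\bar y)$. Then
$$x_\tau-\mathcal R(\bar y)=A^+(y_\tau-\bar y)+k^{-1/2}PV_0z .$$
Lemma 1 gives $|z|_2\le C\mathcal E+Ck^{-1/2}\|A^+(y_\tau-\bar y)\|$, and (5) gives $\|y_\tau-\bar y\|\le\psi(\mathcal L_\tau)+\|\varepsilon\|$. ∎

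### A.4 Proof of Theorem 4

We first show that every approximate gradient curve of the helical profile winds of order $N$ times.

**Lemma 4.** *There are absolute constants $\beta,N_0>0$ such that the following holds for $N\ge N_0$ and the profile $\bar f=\bar f^{(1)}$ of Example 2. This profile satisfies the KL inequality with $\bar\psi(s)=N\sqrt{10s/\beta}$. Let $X=(z,\zeta)$ be a piecewise $C^1$ curve on $[0,\infty[$ such that*
$$\|X(0)-X_*\|\le\tfrac12,\qquad X(\infty)=0,\qquad\|X'+\nabla\bar f(X)\|\le\tfrac1{10}\|\nabla\bar f(X)\| .$$
*Then $\int z_1\,dz_2\ge N$ and $\int\|X\|^2dz_2\ge N$.*

*Proof.* Take $\beta\le1/400$ and $N\ge1$. In this proof the constants in $O(\cdot)$ are absolute and do not depend on $\beta$.

Let $Y=z-\Gamma(N\zeta)$. We have $\nabla_z\bar f=Y$ and $\partial_\zeta\bar f=\beta\zeta-N\langle Y,\Gamma'(N\zeta)\rangle$. Thus $\|Y\|\le\|\nabla\bar f\|$ and $\beta|\zeta|\le2N\|\nabla\bar f\|$. This gives $2\bar f\le5N^2\beta^{-1}\|\nabla\bar f\|^2$, which is the KL inequality. Consequently $\bar f$ decreases along $X$, and the length of $X$ after time $t$ is at most $\frac{11}9\bar\psi(\bar f(X(t)))$.

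*Entering the valley.* Let $\Pi=\frac12\|Y\|^2$. Then $\|\nabla\Pi\|\ge\|Y\|$ and $\|\nabla\bar f-\nabla\Pi\|=\beta|\zeta|$. Whenever $\|Y\|>10\beta|\zeta|$, we therefore have $\|X'+\nabla\Pi\|\le0.21\|\nabla\Pi\|$, and so
$$\tfrac d{dt}\|Y\|\le-\tfrac12\|X'\|.\tag{25}$$
Let $t_1$ be the first time at which $\|Y\|\le10\beta|\zeta|$. Since $\|Y(0)\|\le5/2$, the curve has length at most $5$ before $t_1$. As it must travel to $0$, the time $t_1$ is finite, and $\zeta(t_1)\in[4,16]$. This part of the curve contributes $O(1)$ to both integrals.

*Staying in the valley.* At time $t_1$ we have $\bar f\le200\beta$. Afterwards $|\zeta|\le20$, and the remaining length is at most $55N$. By (25), $\|Y\|\le200\beta\le1/2$ for all $t\ge t_1$.

*Counting turns.* For $t\ge t_1$, let $\Gamma(\vartheta)$ be the point of the circle $\Gamma(\mathbb R)$ nearest to $z$. We can choose $\vartheta$ continuously, with
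$$|\vartheta-N\zeta|\le1,\qquad|\vartheta'|\le2\|z'\|,\qquad\|z-\Gamma(\vartheta)\|\le200\beta .$$
In particular $\vartheta$ has total variation $O(N)$. Replace $z_1$ by $1-\cos\vartheta$ and then, after an integration by parts, $z_2$ by $\sin\vartheta$. On $[t_1,\infty[$ this gives
$$\int z_1dz_2=\int_{\vartheta(t_1)}^0(1-\cos\vartheta)\cos\vartheta\,d\vartheta+O(\beta N)\ge2N-O(1+\beta N).$$
Next, $\|\Gamma\|^2=2\Gamma_1$, so $\|z\|^2=2z_1+O(\beta)$. Also $\zeta^2=(\vartheta/N)^2+O(1/N)$, and an integration by parts gives $\int\zeta^2dz_2=O(1)$. Hence
$$\int\|X\|^2dz_2=2\int z_1dz_2+O(1+\beta N).$$
It remains to take $\beta$ small and $N_0$ large. ∎

*Proof of Theorem 4.* Constants now depend on $(\phi,m,\kappa(A),\alpha)$. Those appearing in the estimates below do not depend on the constants in (9), which we choose last.

*Step 1: the map $\Lambda$ is bounded below.* View $\Lambda(Z,T,Q)$ as a continuous function of one neuron $(w,a)\in\mathbb R\times\mathbb R^m$, and suppose that it vanishes identically. Its linear and quadratic parts in $a$ give, for all $w$,
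$$\phi'^2\,(Z+\phi'^2T)=0,\qquad\phi'^2\phi''\,Q=0 .$$
Since $\phi'$ is continuous and not constant, $\phi'^2$ takes two distinct non-zero values, and $\phi'^2\phi''=(\phi'^3)'/3$ is not identically zero. Thus $Z=T=0$ and $Q=0$.

The Gaussian expectation of $|\Lambda|$ is therefore a norm on a fixed finite-dimensional space. By the law of large numbers, the seminorms $|\Lambda|_1$ converge to it pointwise, hence by convexity uniformly on the unit sphere. With probability tending to $1$ as $k\to\infty$,
$$|\Lambda(Z,T,Q)|_1\ge c_0\big(\|Z\|+\|T\|+|\operatorname{tr}Q|\big)\qquad\text{for all }Z,T,Q.\tag{26}$$
Likewise $K_0\to\nu I$ in probability, where $\nu=\mathbb E[\phi(w)^2+\phi'(w)^2]$ for a standard Gaussian $w$.

*Step 2: Theorem 1 applies.* Conditions (9) force $k$ to be large. With probability at least $1-\alpha/2$, we therefore have (26), the initialization bounds of A.3, and $\|K_0-\nu I\|$ as small as we wish. We work on this event. By (23) and (9), the initial point $X(0)=X_*+\xi_0/R$ is within $1/2$ of $X_*$.

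For all four profiles, $\bar f(X(0))\asymp1$ and the corresponding sublevel set has radius $O(1)$. On balls of radius $O(1)$ the Hessian is $O(N^2)$. Each profile has a desingularizing function $CN\sqrt s$, which becomes $C\|A\|N\sqrt s$ for $\mathcal L$. Hence Theorem 1 applies to both runs with common values $\rho\asymp R$, $\ell\asymp NR$ and $L\asymp N^2$. Its claims (ii) and (iii), together with (24), give the upper bounds in (10) and (11).

Put $b=R/(\nu\sqrt k)$. In the notation (20),
$$r\asymp b,\qquad\bar\ell\asymp Nb,\qquad E\asymp Nb^3+\gamma b^2 .$$
By the choice of constants in (9), we can make
$$\chi=r+\bar\ell r+\gamma L+\|K_0-\nu I\|+\|\xi_0\|/R$$
as small as needed.

*Step 3: computing $T$ and $Q$.* Consider either run, and let $X(t)=(\xi(t)-\xi^\dagger)/R$. Lemma 2(a) and (b) give $K_\sigma=\nu I+O(\chi)$. For $t\in\,]\sigma,\sigma+1[$, estimate (18) then yields
$$X'=-\gamma\nu\big(\nabla\bar f(X)+O(\chi)\|\nabla\bar f(X)\|\big),\qquad bX'=\delta_\sigma+O(\chi)\|\delta_\sigma\|.\tag{27}$$
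By Lemma 2(d),
$$\nu b\,X(\sigma+1)=F(q_{\sigma+1})-F(q_\infty)+O(E).$$
On the ball of radius $r$ we have $DF=\nu I+O(\chi)$ by Lemma 1. Moreover $E+\|\delta_\sigma\|=O(\chi r)$. Therefore
$$bX(t)=q_{\sigma+1}-q_\infty+O(\chi b).\tag{28}$$
By (18) we also have $\mathcal L_\sigma-\mathcal L_{\sigma+1}=(1+O(\chi))\,\nu k\|\delta_\sigma\|^2/\gamma$. Summing over $\sigma$, we obtain
$$T=\frac{b^3}2\int\|X\|^2dX+O(\chi Nb^3),\qquad\operatorname{tr}Q=\big(\bar f(X(0))+O(\chi)\big)\,\nu\gamma b^2.\tag{29}$$

*Step 4: the two runs differ.* Rescale time by $\gamma\nu$, which leaves line integrals unchanged.

In Example 1, $\nabla\bar f(X)=DX$ with $D=\operatorname{diag}(D_1,1,\dots,1)$ and $D_1\in\{2,1\}$. By (27), $\|X(t)\|\le Ce^{-t/2}$. Duhamel's formula then shows that $X(t)-e^{-tD}X_*$ and its derivative are $O(\chi e^{-t/2})$. Thus
$$\int\|X\|^2dX_1=-\frac13-\frac{D_1}{D_1+2}+O(\chi).$$
The main terms for the two runs are $-5/6$ and $-2/3$. The values of $\bar f(X(0))$ are $3/2+O(\chi)$ and $1+O(\chi)$.

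In Example 2, Lemma 4 gives $\int\|X\|^2dz_2\ge N$ for the first run. The second curve has radius and length bounded by absolute constants, so the same integral is at most $N/2$ once $N_0$ is large. Furthermore,
$$\bar f^{(1)}(X(0))-\bar f^{(2)}(X(0))\ge\beta\big(9.5^2/2-10.5^2/4\big)>17\beta .$$

In both examples, for small $\chi$, (29) gives
$$\|T^{(1)}-T^{(2)}\|\ge cNb^3,\qquad\operatorname{tr}\big(Q^{(1)}-Q^{(2)}\big)\ge c\gamma b^2 .$$
The family $h(y)$ is the same for both runs. Proposition 2, the linearity of $\Lambda$ and (26) yield
$$|h^{(1)}_\infty-h^{(2)}_\infty|_2\ge|h^{(1)}_\infty-h^{(2)}_\infty|_1\ge(c-C\chi)(Nb^3+\gamma b^2).$$
By (4) and (24), $\|x^{(1)}_\infty-x^{(2)}_\infty\|$ equals $|h^{(1)}_\infty-h^{(2)}_\infty|_2$ times the norm of a standard Gaussian vector in $\mathbb R^{n-m}$. This norm is of order $\sqrt{n-m}$ with conditional probability at least $1-\alpha/2$. This proves (10).

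*Step 5: the displacement.* Consider the first run. By (4),
$$\xi_\infty-\xi_0=\sqrt k\,\mathbb E_k\big[h_\infty(a_\infty-a_0)+(h_\infty-h_0)a_0\big].$$
The Cauchy–Schwarz inequality gives $\|\theta_\infty-\theta_0\|\ge c\|\xi_\infty-\xi_0\|\ge cR$. This proves (11) in Example 1, where $R^2/\sqrt k\le R$.

In Example 2, let $Z=\sum_\sigma\langle q_\infty-q_{\sigma+1},e_1\rangle\,\delta_\sigma$. By (27) and (28),
$$\langle Z,e_2\rangle=-b^2\int z_1dz_2+O(\chi Nb^2),$$
so $\|Z\|\ge Nb^2/2$ by Lemma 4. By (13) and (22),
$$|\langle a_\infty-a_0,e_1\rangle-\Lambda(Z,0,0)|_1\le Cb+C\chi Nb^2 .$$
With (26), this gives $\|\theta_\infty-\theta_0\|\ge cNR^2/\sqrt k-CR$. Combining it with $\|\theta_\infty-\theta_0\|\ge cR$ proves (11). ∎
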